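\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{palatino}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hyp}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{procedure}[theorem]{Procedure}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\U{\mathbb U}
\def\Sp{\mathbb S}
\def\she{\mathcal E}
\def\shf{\mathcal F}
\def\shj{\mathcal J}
\def\shk{\mathcal K}
\def\shp{\mathcal P}
\def\1{\mathbf 1}

\title{A short convergence proof for entropy penalized\\ stochastic optimization with constraints in law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
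\maketitle

\begin{abstract}
This paper concerns the alternating procedure of Bourdais, Oudjane and Russo for the entropy penalized control of a jump diffusion under a convex constraint in law. We give a short proof of their convergence theorem in its full generality. The variational inequality which defines the updated control implies that a certain likelihood ratio is dominated by a continuous stochastic exponential, so that its mean is at most one. Convergence then follows from two elementary entropy inequalities. No formula for the relative entropy of jump processes is needed. The argument also removes the flow existence assumption and gives an explicit error bound of order $1/k$.
\end{abstract}

\medskip\noindent{\bf Key words and phrases}: Stochastic control; relative entropy; alternating minimization; jump diffusions; num\'eraire property.

\medskip\noindent{\bf 2020 AMS-classification}: 49M99; 93E20; 60H10; 94A17.

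\section{Introduction}

Stochastic optimal transport, Schr\"odinger bridges and control under expectation constraints all restrict the law of a controlled process to a convex set. Bourdais, Oudjane and Russo \cite{BOR} treat such problems in the common form
\begin{equation}\label{eq:original}
J^* := \inf_{\P \in \shk \cap \shp_\U(\eta_0)} \E^\P[F^\P],
\qquad F^\P := \int_0^T f(r,X_r,\nu^\P_r)\,dr + g(X_T).
\end{equation}
Here $\shk$ is a convex set of probability measures on path space, and $\shp_\U(\eta_0)$ consists of the laws $\P$ of a jump diffusion whose drift is steered by a control $\nu^\P$, see Definition \ref{def:admissible}. They separate the two constraints by passing, for $\epsilon>0$, to the penalized problem
\begin{equation}\label{eq:penalized}
\shj^* := \inf_{\P \in \shp_\U(\eta_0),\ \Q \in \shk} \shj(\Q,\P),
\qquad \shj(\Q,\P) := \E^\Q[F^\P] + \frac1\epsilon H(\Q|\P),
\end{equation}
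where $H$ denotes relative entropy. Their algorithm takes $\Q^k$ to minimize $\shj(\cdot,\P^{k-1})$ over $\shk$, and then obtains the control of $\P^k$ from a pointwise Mixed Variational Inequality (MVI). Their main result, Theorem 4.9 in \cite{BOR}, states that $\shj(\Q^k,\P^k)$ decreases to $\shj^*$.

Our contribution is a simpler proof of this theorem. The hard step in \cite{BOR} is the \emph{four points property}
\begin{equation}\label{eq:intro4}
\shj(\Q,\P^k) \le \shj(\Q,\P) + \frac1\epsilon H(\Q|\Q^k).
\end{equation}
There, each of the three entropies in \eqref{eq:intro4} is estimated through the drift and the jump intensity of the competitor $\Q$. The two lower bounds come from L\'eonard's Girsanov theory under finite entropy \cite{Leonard}. The upper bound takes up Appendices A.2 and D of \cite{BOR}. It uses exponential martingales with jumps, the concatenation of solutions of martingale problems at stopping times (for which a \emph{flow existence property} is assumed), and a disintegration with respect to the initial law.

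We never use the dynamics of $\Q$. Put $\widehat\P := e^{-\epsilon F^\P}\P$, so that $\epsilon\shj(\Q,\P) = H(\Q|\widehat\P)$. Two admissible laws differ only by a bounded drift, so the classical Girsanov theorem gives $d\widehat\P/d\widehat\P^k$ explicitly, with no jump term. Under $\Q^k$ this ratio is a continuous stochastic exponential multiplied by $\exp(-\epsilon\int_0^T\Delta_r\,dr)$, and the MVI is precisely the statement that $\Delta\ge0$. Hence
\begin{equation}\label{eq:introKey}
\E^{\Q^k}\bigg[\frac{d\widehat\P}{d\widehat\P^k}\bigg] \le 1
\qquad\text{for all } \P\in\shp_\U(\eta_0),
\end{equation}
and \eqref{eq:intro4} follows by Jensen's inequality.

Let us situate the ingredients in the literature. The scheme based on a three points and a four points property, which we share with \cite{BOR}, is due to Csisz\'ar and Tusn\'ady \cite{CT}. The three points property is Csisz\'ar's inequality for entropic projections \cite{Csiszar}, whose short proof we recall. For a convex family of measures, an inequality of the type \eqref{eq:introKey} is the first order condition for minimizing $H$ in its second argument, and it underlies the four points property in \cite{CT}. It is also known as the num\'eraire property of the reverse information projection, see \cite{LRR}. We obtain it directly from the MVI, with no convexity assumption on the family of the measures $\widehat\P$. This passage from a pointwise inequality to a supermartingale parallels the characterization of the num\'eraire portfolio in Lemma 2.5 of \cite{KK}. Girsanov's theorem for bounded drifts is invoked for a different purpose in Remark 5.16 of \cite{BOR}, namely well-posedness in the absence of jumps. The telescoping sum which yields the rate is that of L\'eger and Aubin-Frankowski, Theorem 2.3 in \cite{LAF}. For continuous diffusions without constraint in law, a rate $O(1/k)$ already appears in \cite{BORcont}.

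Section \ref{sec:notations} lists the textbook facts that we use, and Section \ref{sec:problem} describes the problem and the algorithm. The theorem is stated and proved in Section \ref{sec:convergence}. A routine property of compensated sums of jumps is checked in the Appendix. No result of \cite{BOR} or \cite{BORcont} is used.

\section{Notations and classical tools}\label{sec:notations}

\begin{itemize}
\item $\Omega := D([0,T],\R^d)$ carries the canonical process $X$ and its right-continuous filtration $(\shf_t)$. The set of probability measures on $\shf_T$ is $\shp(\Omega)$. We fix a convex set $\shk\subset\shp(\Omega)$, a closed set $\U\subset\R^p$, a law $\eta_0$ on $\R^d$ and $\epsilon>0$.

\item Stochastic calculus follows the conventions of \cite{JS}. The jump measure of $X$ is $\mu^X$, and $*$ denotes integration with respect to a random measure, possibly compensated.

\item A bounded progressively measurable process $\theta$ agrees, for every $\omega$ and almost every $t$, with the predictable process $\limsup_n n\int_{(t-1/n)^+}^t\theta_r\,dr$, taken componentwise. Stochastic integrals of $\theta$ refer to this version.

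\item For $\Q\in\shp(\Omega)$ and a finite measure $R$, we set $H(\Q|R):=\E^\Q[\log(d\Q/dR)]$ if $\Q\ll R$, and $H(\Q|R):=+\infty$ otherwise. As $x\log x\ge-1/e$, the negative part of $\log(d\Q/dR)$ is always $\Q$-integrable. If $R$ is a probability measure, then $H(\Q|R)\ge0$.
\end{itemize}

Let $N$ be a continuous $\P$-local martingale with $N_0=0$, and write $\she(N):=\exp(N-\frac12[N])$. We use the following facts, see Chapter III of \cite{JS} and Chapters II--IV of \cite{Protter}.
\begin{enumerate}[label=(C\arabic*)]
\item\label{C1} $\E^\P[\she(N)_T]\le1$. If $[N]_T$ is bounded, then $\she(N)$ is a martingale.
\item\label{C2} (Girsanov). If $[N]_T$ is bounded and $M$ is a $\P$-local martingale, then $M-[M,N]$ is a local martingale under $\she(N)_T\,\P$.
\item\label{C3} If $\Sp\ll\P$, then every $\P$-semimartingale is an $\Sp$-semimartingale. Brackets, and integrals of bounded predictable processes, computed under $\P$ are versions of those computed under $\Sp$.
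\end{enumerate}

\section{The penalized problem and the alternating procedure}\label{sec:problem}

\subsection{Description of the dynamics}

The data are Borel functions $b(t,x,u)\in\R^d$, $\Sigma(t,x)=\sigma\sigma^\top(t,x)\in\R^{d\times d}$, $f(t,x,u)\in\R$ and $g(x)\in\R$ of $(t,x,u)\in[0,T]\times\R^d\times\U$, and a L\'evy kernel $L$. The latter does not charge $0$, and $\int(1\wedge|q|^2)L(t,x,dq)$ is bounded. We write $\mu^L:=L(t,X_{t-},dq)\,dt$ and $\Sigma_t:=\Sigma(t,X_t)$. Our standing assumption gathers Hypotheses 3.1 and 3.4 of \cite{BOR}.

\begin{hyp}\label{hyp:main}
(Coefficients and costs).
\begin{enumerate}
\item The functions $b,f,g$ are bounded and $f,g\ge0$.
\item For some $c_\sigma>0$, we have $\Sigma\ge c_\sigma I_d$ everywhere.
\end{enumerate}
\end{hyp}

\begin{definition}\label{def:drift}
(Jump part and drift). Let $\Sp\in\shp(\Omega)$. Suppose that, under $\Sp$, $X$ is a semimartingale and $\mu^X$ has compensator $Y.\mu^L$, where $Y\ge0$ is a predictable function with $(|q|\1_{\{|q|\le1\}}|Y-1|)*\mu^L_T<+\infty$ a.s. We then say that $\Sp$ has the jump part
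\begin{equation}\label{eq:jumpPart}
\Gamma^\Sp := (q\1_{\{|q|>1\}})*\mu^X + (q\1_{\{|q|\le1\}})*(\mu^X-Y.\mu^L) + (q\1_{\{|q|\le1\}}(Y-1))*\mu^L .
\end{equation}
Let $\beta$ be progressively measurable with $\int_0^T|\beta_r|\,dr<+\infty$ $\Sp$-a.s. We say that $\Sp$ has drift $\beta$ if, in addition,
\begin{equation}\label{eq:decomp}
X = X_0 + \int_0^\cdot\beta_r\,dr + M^\Sp + \Gamma^\Sp,
\end{equation}
where $M^\Sp$ is a continuous $\Sp$-local martingale with $[M^\Sp]=\int_0^\cdot\Sigma_r\,dr$.
\end{definition}

Formula \eqref{eq:decomp} is the decomposition (3.6) of \cite{BOR}, with the jump terms grouped together.

\begin{definition}\label{def:admissible}
(Admissible laws). A control is a progressively measurable $\U$-valued process. A law $\P$ is admissible with control $\nu^\P$ if $X_0\sim\eta_0$ under $\P$, the $\P$-compensator of $\mu^X$ is $\mu^L$, and $\P$ has drift $b^\P_t:=b(t,X_t,\nu^\P_t)$. The set of admissible laws is $\shp_\U(\eta_0)$.
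\end{definition}

An admissible law always comes with a specified control, which is the one used in $F^\P$. Pairs with $H(\Q|\P)=+\infty$ do not affect the infimum \eqref{eq:penalized}, so $\shj^*$ is the value considered in \cite{BOR}.

The function $Y$ formally cancels in \eqref{eq:jumpPart}. The next lemma expresses this cancellation. It is proved in the Appendix by truncating the small jumps.

\begin{lemma}\label{lemma:jump}
If $\Sp\ll\P$ and both laws have a jump part, then $\Gamma^\Sp=\Gamma^\P$ $\Sp$-a.s.
\end{lemma}

\subsection{Description of the iterates}

\begin{procedure}\label{proc}
Start from $\P^0\in\shp_\U(\eta_0)$ and perform the following steps for each $k\ge1$.
\begin{enumerate}
\item $\Q^k$ minimizes $\shj(\cdot,\P^{k-1})$ over $\shk$, with a finite minimum, and $\beta^k$ is its drift.
\item $u^k$ is a control such that, with $b^k_t:=b(t,X_t,u^k_t)$, for all $(t,\omega)$ and all $u\in\U$,
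\begin{equation}\label{eq:MVI}\tag{MVI}
f(t,X_t,u)-f(t,X_t,u^k_t)+\frac1\epsilon\big\langle\Sigma_t^{-1}(b^k_t-\beta^k_t),\,b(t,X_t,u)-b^k_t\big\rangle\ge0 .
\end{equation}
\item $\P^k$ is the unique admissible law with control $u^k$.
\end{enumerate}
\end{procedure}

\begin{remark}\label{rmk:stability}
\begin{enumerate}
\item The drift $\beta^k$ exists because $\Q^k\ll\P^{k-1}$, by Girsanov's theorem for semimartingales, Theorem 3.24, Chapter III in \cite{JS}. This is needed only to formulate the procedure.
\item This is Procedure 4.7 of \cite{BOR}. The Stability Condition 4.5 there postulates that the three steps can be performed at every iteration, including the uniqueness in the third step. It also requires the flow existence property for the dynamics controlled by $u^k$, which we do not assume. Every sequence covered by Theorem 4.9 of \cite{BOR} is therefore covered by Theorem \ref{th:main} below.
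\end{enumerate}
\end{remark}

\section{Convergence of the alternating procedure}\label{sec:convergence}

\begin{theorem}\label{th:main}
Assume Hypothesis \ref{hyp:main} and let $(\P^k,\Q^k)_{k\ge1}$ be given by Procedure \ref{proc}. Then $\shj(\Q^k,\P^k)\searrow\shj^*$ as $k\to+\infty$. More precisely, for all $n\ge1$,
\begin{equation}\label{eq:rate}
0\le\shj(\Q^{n+1},\P^{n+1})-\shj^*\le\frac{\shj^*+C}{n},
\qquad C:=T\Big(|f|_\infty+\frac{4|b|_\infty^2}{\epsilon c_\sigma}\Big).
\end{equation}
\end{theorem}

For $\P\in\shp_\U(\eta_0)$, recall the finite measure $\widehat\P=e^{-\epsilon F^\P}\P$. Since $F^\P$ is bounded, $\widehat\P$ is equivalent to $\P$ and
\begin{equation}\label{eq:JisH}
\epsilon\shj(\Q,\P)=H(\Q|\widehat\P),\qquad\Q\in\shp(\Omega).
\end{equation}
We prepare the proof with two lemmas. The first one is the key step.

\begin{lemma}\label{lemma:ratio}
(Likelihood ratio). Under the assumptions of Theorem \ref{th:main}, let $k\ge1$ and $\P\in\shp_\U(\eta_0)$. Then $\Q^k\ll\P\sim\P^k$, and $W:=d\widehat\P/d\widehat\P^k$ satisfies
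\[
\E^{\Q^k}[W]\le1\qquad\text{and}\qquad\E^\P[W]\le e^{\epsilon C}.
\]
\end{lemma}

\begin{proof}
Set $\theta_t:=\Sigma_t^{-1}(b^k_t-b^\P_t)$ and $N:=\int_0^\cdot\theta_r^\top dM^\P_r$. By Hypothesis \ref{hyp:main}, $\theta$ is bounded and $\theta_t^\top\Sigma_t\theta_t\le4|b|_\infty^2/c_\sigma$. In particular $[N]_T$ is bounded.
\begin{enumerate}
\item We first show that $\P':=\she(N)_T\,\P$ equals $\P^k$. By \ref{C1}, $\P'$ is a probability measure which agrees with $\P$ on $\shf_0$. By \ref{C2} and \ref{C3}, $M^\P-\int_0^\cdot(b^k_r-b^\P_r)\,dr$ is a continuous $\P'$-local martingale with bracket $\int_0^\cdot\Sigma_r\,dr$. For a Borel set $B\subset\R^d$ bounded away from $0$, the $\P$-local martingale $\1_B*\mu^X-\1_B*\mu^L$ has finite variation, so its bracket with the continuous process $N$ vanishes. By \ref{C2} it is a $\P'$-local martingale. Thus $\mu^L$ is still the compensator of $\mu^X$ under $\P'$, and $\Gamma^{\P'}=\Gamma^\P$ by Lemma \ref{lemma:jump}. Hence $\P'$ is admissible with control $u^k$, and uniqueness gives $\P'=\P^k$.

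It follows that $\P\sim\P^k$. The same holds with $\P^{k-1}$ in place of $\P$, so $\Q^k\ll\P^{k-1}\sim\P$.

\item Let $\Sp\ll\P$ have drift $\beta$. By \eqref{eq:decomp} and Lemma \ref{lemma:jump}, $M^\P=M^\Sp+\int_0^\cdot(\beta_r-b^\P_r)\,dr$ $\Sp$-a.s. Put $N^\Sp:=\int_0^\cdot\theta_r^\top dM^\Sp_r$. Since $\beta-b^\P=\Sigma\theta+(\beta-b^k)$, \ref{C3} gives, $\Sp$-a.s.,
\[
[N]=[N^\Sp],\qquad N=N^\Sp+[N^\Sp]+\int_0^\cdot\langle\theta_r,\beta_r-b^k_r\rangle\,dr .
\]
By the first step, $W=\exp\big(-N_T+\frac12[N]_T-\epsilon(F^\P-F^{\P^k})\big)$. Substituting, we obtain
\begin{equation}\label{eq:factorization}
W=\she(-N^\Sp)_T\,\exp\Big(-\epsilon\int_0^T\Delta_r\,dr\Big)\qquad\Sp\text{-a.s.},
\end{equation}
where
\[
\Delta_r:=f(r,X_r,\nu^\P_r)-f(r,X_r,u^k_r)+\frac1\epsilon\big\langle\Sigma_r^{-1}(b^k_r-\beta_r),\,b^\P_r-b^k_r\big\rangle .
\]
For $(\Sp,\beta)=(\Q^k,\beta^k)$, \eqref{eq:MVI} with $u=\nu^\P_r$ reads $\Delta_r\ge0$. For $(\Sp,\beta)=(\P,b^\P)$, we have $\Delta_r\ge-|f|_\infty-\frac1\epsilon\theta_r^\top\Sigma_r\theta_r\ge-C/T$. Both bounds now follow from \eqref{eq:factorization}, because $\E^\Sp[\she(-N^\Sp)_T]\le1$ by \ref{C1}.\qedhere
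\end{enumerate}
\end{proof}

The second lemma is classical and holds on any measurable space. Item 1 is a form of the easy half of the Donsker--Varadhan formula, and item 2 is from \cite{Csiszar}.

\begin{lemma}\label{lemma:entropy}
(Two entropy inequalities). Let $R$ be a finite measure on $\Omega$.
\begin{enumerate}
\item Let $R'\sim R$ be a finite measure and let $\Sp\ll R$ be a probability measure. For all $\Q\in\shp(\Omega)$,
\[
H(\Q|R')\le H(\Q|R)+H(\Q|\Sp)+\log\E^\Sp[dR/dR'].
\]
\item If $\Q^*$ minimizes $H(\cdot|R)$ over $\shk$, with a finite minimum, then for all $\Q\in\shk$,
\[
H(\Q^*|R)+H(\Q|\Q^*)\le H(\Q|R).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In both items we may suppose that the right-hand side is finite.
\begin{enumerate}
\item With $W:=dR/dR'$ and $D:=d\Q/d\Sp$, we have $\Q$-a.s.
\[
\log\frac{d\Q}{dR'}=\log\frac{d\Q}{dR}+\log D+\log\frac WD .
\]
Integrate with respect to $\Q$. By Jensen's inequality, $\E^\Q[\log(W/D)]\le\log\E^\Q[W/D]\le\log\E^\Sp[W]$.

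\item Put $a:=d\Q^*/dR$, $c:=d\Q/dR$, $h(x):=x\log x$, and $G_s:=\big(h(a+s(c-a))-h(a)\big)/s$ for $0<s\le1$. Since $\shk$ is convex and $\Q^*$ is a minimizer, $\int G_s\,dR\ge0$. Since $h$ is convex, $G_1-G_s$ is non-negative and increases, as $s\downarrow0$, to $c\log(c/a)-c+a$. This limit is read as $a$ if $c=0$ and as $+\infty$ if $a=0<c$, and its $R$-integral is $H(\Q|\Q^*)$. By monotone convergence,
\[
H(\Q|\Q^*)=\lim_{s\downarrow0}\int(G_1-G_s)\,dR\le\int G_1\,dR=H(\Q|R)-H(\Q^*|R).\qedhere
\]
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\P\in\shp_\U(\eta_0)$ and $\Q\in\shk$ satisfy $\shj(\Q,\P)<+\infty$, and let $k\ge1$. Apply item 1 of Lemma \ref{lemma:entropy} to $R=\widehat\P$ and $R'=\widehat\P^k$, first with $\Sp=\Q^k$ and then with $\Sp=\P$. By Lemma \ref{lemma:ratio}, \eqref{eq:JisH} and $F^\P\ge0$,
\begin{align}
\shj(\Q,\P^k)&\le\shj(\Q,\P)+\frac1\epsilon H(\Q|\Q^k),\label{eq:four}\\
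\shj(\Q,\P^k)&\le\shj(\Q,\P)+\frac1\epsilon H(\Q|\P)+C\le2\shj(\Q,\P)+C<+\infty.\label{eq:bound}
\end{align}
Item 2 of Lemma \ref{lemma:entropy} with $R=\widehat\P^k$ gives
\begin{equation}\label{eq:three}
\shj(\Q^{k+1},\P^k)+\frac1\epsilon H(\Q|\Q^{k+1})\le\shj(\Q,\P^k).
\end{equation}
Using \eqref{eq:four} at rank $k+1$ for the pair $(\P^k,\Q^{k+1})$, and then the minimality of $\Q^{k+1}$, we get the monotonicity
\begin{equation}\label{eq:monotone}
\shj(\Q^{k+1},\P^{k+1})\le\shj(\Q^{k+1},\P^k)\le\shj(\Q^k,\P^k).
\end{equation}
Now add \eqref{eq:three} to \eqref{eq:four} at rank $k+1$. All terms are finite by \eqref{eq:bound} and \eqref{eq:three}, so
\[
\shj(\Q^{k+1},\P^k)\le\shj(\Q,\P)+\shj(\Q,\P^k)-\shj(\Q,\P^{k+1}).
\]
Summing over $k=1,\dots,n$ and using \eqref{eq:monotone} and \eqref{eq:bound}, we find
\[
n\,\shj(\Q^{n+1},\P^{n+1})\le n\,\shj(\Q,\P)+\shj(\Q,\P^1)-\shj(\Q,\P^{n+1})\le(n+2)\,\shj(\Q,\P)+C-\shj^* .
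\]
Here $0\le\shj^*\le\shj(\Q^1,\P^0)<+\infty$. Taking the infimum over $(\P,\Q)$ yields \eqref{eq:rate}.
\end{proof}

\begin{remark}
The iterates also solve Problem \eqref{eq:original} approximately when it is feasible, in the spirit of Proposition 3.15 in \cite{BOR}. Taking $\Q=\P$ in \eqref{eq:penalized} shows that $\shj^*\le J^*$. Set $\delta_n:=(J^*+C)/n$, $m:=T|f|_\infty+|g|_\infty$ and $(\P,\Q):=(\P^{n+1},\Q^{n+1})$. Since $0\le F^\P\le m$, Pinsker's inequality gives
\[
\E^\P[F^\P]-\E^\Q[F^\P]\le m\sqrt{H(\Q|\P)/2}\le\frac1\epsilon H(\Q|\P)+\frac{\epsilon m^2}{8}.
\]
By \eqref{eq:rate}, we conclude that $\E^\P[F^\P]\le J^*+\delta_n+\epsilon m^2/8$, while $\Q\in\shk$ and $H(\Q|\P)\le\epsilon(J^*+\delta_n)$.
\end{remark}

\appendix
\section*{Appendix}
\section{The jump part under a change of probability}

\begin{proof}[Proof of Lemma \ref{lemma:jump}]
For $0<\delta<1$, the process
\[
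\Gamma^\delta:=(q\1_{\{|q|>\delta\}})*\mu^X-(q\1_{\{\delta<|q|\le1\}})*\mu^L
\]
is defined path by path, with no reference to a probability measure. We claim that $\Gamma^\delta_t\to\Gamma^\Sp_t$ in $\Sp$-probability as $\delta\downarrow0$, for every $t$ and every law $\Sp$ having a jump part. This implies the lemma. Indeed, convergence in $\P$-probability implies convergence in $\Sp$-probability when $\Sp\ll\P$, and both jump parts are right-continuous.

The increasing processes $(|q|\1_{\{\delta<|q|\le1\}})*\mu^X$ and $(|q|^2\1_{\{|q|\le1\}})*\mu^X$ are $\Sp$-a.s.\ finite and have bounded jumps. They are therefore locally integrable, and so are their compensators. In particular, the compensated integral of $q\1_{\{\delta<|q|\le1\}}$ is the difference of two pathwise integrals, by Proposition 1.28, Chapter II in \cite{JS}. Hence $Y$ cancels on $\{\delta<|q|\le1\}$ in \eqref{eq:jumpPart}, and
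\[
\Gamma^\Sp-\Gamma^\delta=(q\1_{\{|q|\le\delta\}})*(\mu^X-Y.\mu^L)+(q\1_{\{|q|\le\delta\}}(Y-1))*\mu^L .
\]
The second term tends to $0$ $\Sp$-a.s.\ by dominated convergence. The first term is a locally square integrable martingale whose predictable bracket has trace $(|q|^2\1_{\{|q|\le\delta\}})*(Y.\mu^L)$, by Theorem 1.33, Chapter II in \cite{JS}. At time $T$ this trace tends to $0$ $\Sp$-a.s., again by dominated convergence. By Lenglart's inequality, Lemma 3.30, Chapter I in \cite{JS}, the first term then tends to $0$ in $\Sp$-probability. This proves the claim.
\end{proof}

\end{document}
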